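\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\sI}{\mathsf{I}}\newcommand{\sO}{\mathsf{O}}
\newcommand{\sJ}{\mathsf{J}}\newcommand{\Sh}{\mathrm{Sh}}
\allowdisplaybreaks

\begin{document}

\title{Hierarchical Secure Coded Gradient Aggregation\\ with Hidden Straggling Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
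\maketitle

\begin{abstract}
In hierarchical secure gradient aggregation, each of $K$ users reaches at least $N_r$ of $N>N_r$ helpers, up to $T<N_r$ helpers may collude, and a master learns only the sum of the gradients. The capacity-achieving scheme of Lu, Cheng, Kang and Liu tells the helpers which links straggled, and this can reveal where the users are. We determine when this pattern can be hidden while the total traffic of the helpers stays bounded as $K$ grows. We assume passive collusion, a trusted dealer, zero error and perfect privacy, and we measure rates for long gradients with $N,N_r,T$ fixed.

The links of all non-colluding users can be hidden at the optimal rate $\frac{1}{N_r-T}$ on both hops, with a helper traffic of $\frac{N^2}{N_r-T}$ gradient lengths for every $K$. Our upload code is nonlinear, and this is necessary. With linear uploads, and with arbitrary nonlinear and interactive processing at the helpers, bounded traffic is possible if and only if $N_r>2T$ and the upload rate is at least $\frac{1}{N_r-2T}$. Otherwise the traffic is $\Omega(K^{1/(2T-1)})$, and it is $\Theta(K)$ at the optimal upload rate. The same threshold holds for all upload codes if the links of colluding users must be hidden too. Finally, if users may drop out, hiding which ones did so costs $\Theta(K)$ at every feasible upload rate.
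\end{abstract}

\section{Introduction}
Secure aggregation lets a server in federated learning add up the users' updates without seeing any one of them \cite{Bonawitz,ZhaoSun}. In edge networks, the updates first travel over unreliable links to nearby helper nodes. Prakash \emph{et al.} \cite{Prakash} introduced coding against such straggling links, and the resulting communication tradeoffs were developed in \cite{Sasidharan,Krishnan}. Security in hierarchical networks has been studied for clustered users \cite{Egger} and for two-round protocols with dropouts and collusion \cite{Li}.

Lu, Cheng, Kang and Liu \cite{Lu} combined straggling links with security. In their model, each of $K$ users reaches at least $N_r$ of $N$ helpers, and the master hears from at least $N_r$ helpers. Up to $T$ helpers may collude with the master and with any users. The helpers can talk to each other and hold randomness from a trusted dealer. For $N_r>T$, the optimal rate on both hops is $\frac1{N_r-T}$ \cite{Lu}.

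This result has two costs that the rates do not show. First, the traffic among the helpers is not counted, and in the scheme of \cite{Lu} it grows linearly in $K$. Second, the helpers are told which links straggled, as they are in \cite{Prakash,Sasidharan,Krishnan}. The set of base stations that hear a device indicates its location, and a few such observations can identify a person \cite{Montjoye}. Either cost alone can be removed by standard tools. If the pattern is public, each helper can weight its shares by Lagrange coefficients and add them before it communicates. If traffic linear in $K$ is acceptable, generic secure computation hides the pattern. But helpers are deployed in order to make the traffic independent of $K$, and the Lagrange coefficients disclose the pattern.

In this paper, we ask whether both costs can be removed together. The answer has three parts.
\begin{itemize}
\item The links of all non-colluding users can be hidden at the rates of \cite{Lu}, with helper traffic independent of $K$ for long gradients. Each user draws its own secret code, so the upload is a nonlinear function of the user's gradient and randomness.
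\item No linear upload code can do this, whatever the helpers do afterwards. For linear uploads, bounded traffic is possible exactly when $N_r>2T$ and the upload rate is at least $\frac1{N_r-2T}$. At the rate $\frac1{N_r-T}$, linear uploads lose a factor $\Theta(K)$ against nonlinear ones, although the function being computed is a sum. The same bounds hold for every upload code if the links of colluding users must also be hidden.
\item If users may drop out altogether, hiding this from a single helper requires traffic linear in $K$, for every upload code.
\end{itemize}

The closest earlier converses concern private selection. Jia, Sun and Jafar \cite{Jia} showed that the asymptotic capacity of $X$-secure $T$-private information retrieval from $N$ non-communicating servers is $(1-\frac{X+T}{N})^+$, and our threshold has the same additive form. Damg{\aa}rd, Larsen and Nielsen \cite{DLN} proved lower bounds linear in the input size for interactive secure computation with a dealer. In those arguments, a private input decides which data the output depends on. Our dropout bound is in that spirit. Our main converse is of a different kind, because the sum does not depend on the hidden pattern at all. It leads to a problem of number-on-the-forehead type \cite{CFL} in which no player knows what the others are missing. Hiding a communication graph is also the goal of topology-hiding computation \cite{Moran}, where the emphasis is on feasibility rather than rates.

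Our schemes are assembled from known tools: polynomial and packed secret sharing \cite{Shamir,FranklinYung}, resharing \cite{GRR}, multiplicative masks \cite{BarIlan}, and one-time truth tables \cite{IKMOP}. The converse uses directed information \cite{Massey} and averaging over a conditioning set of random size, as in \cite{RT}.

\subsection{Paper Organization}
Section \ref{sec:model} defines the model and Section \ref{sec:main} states the results. Section \ref{sec:ach} gives an example and then the schemes. Section \ref{sec:conv} proves the converses, and Section \ref{sec:concl} concludes.

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $a^+=\max\{a,0\}$. A set used as a subscript denotes a tuple, as in $X_{k,\cT}=(X_{k,n})_{n\in\cT}$. For $\cH\subseteq[K]$, the subscript $-\cH$ stands for $[K]\setminus\cH$. Entropies are in $q$-ary units. Asymptotic notation refers to $K\to\infty$ with $N,N_r,T$ fixed.

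\section{System Model}\label{sec:model}
There are $K$ users, $N$ helpers and a master, connected by secure links. We assume $1\le T<N_r<N$ and put
\[
\ell=N_r-T,\qquad s=N-N_r .
\]
User $k$ holds $\Xi_k=(W_k,F_k)$. The gradient $W_k$ is uniform on $\F_q^L$, and $F_k$ is private randomness on a finite alphabet. All of these $2K$ variables are independent. The master wants $W=\sum_kW_k$. All parties follow the protocol.

\subsubsection{Users Uploading Phase}
User $k$ sends helper $n$ a function $X_{k,n}\in\F_q^{L_X}$ of $\Xi_k$. Only the helpers in a set $\cN_k$ with $|\cN_k|\ge N_r$ receive their messages. The pattern is $\bnu=(\cN_1,\dots,\cN_K)$, and $\cK_n=\{k:n\in\cN_k\}$. Helper $n$ learns $\cK_n$ and $X_{\cK_n,n}$. It is told nothing else about $\bnu$.

\subsubsection{Sharing and Computation Phase}
A dealer samples a finite random variable $Z$, independently of $\Xi_{[K]}$ and without knowing $\bnu$. Helper $n$ holds a function $Z_n$ of $Z$, which includes its private coins. The helpers exchange messages over reliable links, in any number of rounds. The order, senders, recipients and lengths of these messages are fixed in advance, and their total length is $L_M$ symbols. Each message is an arbitrary function of $\cK_n$, $X_{\cK_n,n}$, $Z_n$ and the messages that its sender $n$ has received so far. Finally, each helper $n$ computes a response $Y_n\in\F_q^{L_Y}$ in the same way.

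Compared with \cite{Lu}, we allow several rounds. Also, a helper that received nothing still takes part, since its silence would reveal part of the pattern.

\subsubsection{Reconstruction Phase}
The master receives at least $N_r$ of the responses and decodes.

\subsubsection*{Correctness}
For every $\bnu$, any $N_r$ responses yield $W$ without error, by a rule that does not use $\bnu$.

\subsubsection*{Security Against Helpers and the Master}
Let $\cM_n$ denote the messages that helper $n$ receives from other helpers. The view of a set $\cT$ of helpers is $\Psi_\cT=(X_{[K],\cT},Z_\cT,\cM_\cT)$. As in \cite{Lu}, it includes the uploads that straggled, and we require for all $\bnu$, all $\cU\subseteq[K]$ and all $|\cT|\le T$ that
\begin{align}
I(W_{[K]};\Psi_\cT\mid \Xi_\cU)&=0,\label{sec1}\\
I(W_{[K]};\Psi_\cT,Y_{[N]}\mid W,\Xi_\cU)&=0.\label{sec2}
\end{align}

\subsubsection*{Link Privacy}
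A scheme is \emph{link-private} if, for all $\cU\subseteq[K]$ and $|\cT|\le T$, the joint law of $(W_{[K]},F_\cU,\Psi_\cT,Y_{[N]})$ depends on $\bnu$ only through $(\cK_n)_{n\in\cT}$ and $(\cN_k)_{k\in\cU}$. Thus a coalition learns nothing about a link between an honest user and an honest helper. The scheme is \emph{strongly link-private} if this law depends on $\bnu$ only through $(\cK_n)_{n\in\cT}$. Then a coalition cannot even use its own users to probe the links of the other helpers.

The rates of a scheme are
\[
R_X=\frac{L_X}{L},\qquad R_Y=\frac{L_Y}{L},\qquad R_H=\frac{L_M+NL_Y}{L}.
\]
The \emph{helper traffic} $R_H$ counts everything that the helpers send. For fixed $K$, a triple $(R_X,R_Y,R_H)$ is \emph{achievable} in a class of schemes if it is a limit of triples that dominate the rates of correct and secure schemes in the class. The length $L$ may grow in this limit.

A scheme has \emph{linear uploads} if each $F_k$ is uniform on an $\F_q$-vector space and each $X_{k,n}$ is linear in $\Xi_k$. The Vandermonde upload of \cite{Lu} is an example. A scheme has \emph{linear helpers} if every message and response of helper $n$ is an affine function of $X_{\cK_n,n}$. The coefficients may depend arbitrarily on $\cK_n$, $Z_n$ and the messages that the helper has sent to or received from other helpers before.

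\section{Main Results}\label{sec:main}
All results hold over every finite field $\F_q$.

\begin{Theo}\label{th1}
Every correct and secure scheme has $R_X\ge1/\ell$ and $R_Y\ge1/\ell$. For every $K$, the triple
\[
(R_X,R_Y,R_H)=\Big(\frac1{N_r-T},\ \frac1{N_r-T},\ \frac{N^2}{N_r-T}\Big)
\]
is achievable by link-private schemes with linear helpers and three sharing rounds.
\end{Theo}

\begin{Theo}\label{th2}
Consider either of the following classes:
\begin{itemize}
\item[(a)] link-private schemes with linear uploads;
\item[(b)] strongly link-private schemes with arbitrary uploads.
\end{itemize}
Fix $R\ge1/\ell$. Let $R_H^*(K)$ be the least helper traffic achievable in the class with $R_X=R$, and put $\delta_j=1-(\ell-j)^+R$. Then
\[
\sup_KR_H^*(K)<\infty\quad\Longleftrightarrow\quad N_r>2T\ \text{ and }\ R\ge\frac1{N_r-2T}.
\]
When this condition holds, $R_H^*(K)\le N^2/\ell$. Otherwise $\delta_T>0$, and
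\begin{equation}\label{poly}
\frac{\delta_T}{2T}\Big\lfloor (K/2)^{\frac1{2T-1}}\Big\rfloor-2\ \le\ R_H^*(K)\ \le\ \frac{N^2(K+1)}{\ell}.
\end{equation}
Moreover,
\begin{equation}\label{lin}
R_H^*(K)\ \ge\ \frac{\delta_{\min\{T,s\}}}{2}\Big\lfloor\frac K2\Big\rfloor-2 .
\end{equation}
Finally, every scheme of class (a) with linear helpers and $R_X\le R$ satisfies
\begin{equation}\label{linlin}
R_H\ \ge\ \frac{\delta_TK}{(T+1)^2}-2 .
\end{equation}
\end{Theo}

In the model above, the set of participating users is public. In the \emph{dropout model}, each $\cN_k$ may be any subset of $[N]$, and $W$ is the sum of those $W_k$ with $|\cN_k|\ge N_r$. All other definitions are unchanged.

\begin{Theo}\label{th3}
In the dropout model, suppose that a scheme is correct and that, for each helper $n$, the law of $\Psi_{\{n\}}$ depends on $\bnu$ only through $\cK_n$. Then $R_H\ge K/N^2$, whatever the uploads are. Conversely, $(1/\ell,\,1/\ell,\,N^2(K+1)/\ell)$ is achievable in this model with strong link privacy.
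\end{Theo}

\begin{IEEEproof}
The schemes are in Subsections \ref{sec:secret}--\ref{sec:generic}. The converses are in Section \ref{sec:conv}.
\end{IEEEproof}

\begin{remark}
At $R=1/\ell$ we have $\delta_{\min\{T,s\}}=\min\{T,s,\ell\}/\ell>0$. So at the optimal upload rate, the least link-private helper traffic is $\Theta(K)$ for linear uploads and $O(1)$ for nonlinear uploads, for all $N,N_r,T$. If $T<N_r\le2T$, no linear upload code of any fixed rate gives bounded traffic.
\end{remark}

\begin{remark}\label{rem:gap}
The threshold in Theorem \ref{th2} is exact for all parameters. Below it, the order of growth is $\Theta(K)$ whenever $T\le s$, or $(\ell-s)^+R<1$, or both uploads and helpers are linear. In the remaining cases, Theorem \ref{th2} places it only between $K^{1/(2T-1)}$ and $K$.
\end{remark}

\begin{remark}
The scheme of Theorem \ref{th1} also sends $O(K)$ control symbols. Their number does not depend on $L$, so they are negligible once $L\gg K$. We do not optimize the amount of dealer randomness.
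\end{remark}

\section{Achievability Proofs}\label{sec:ach}

\subsection{Motivating Example: $N=4$, $N_r=3$, $T=1$}
Let $q=7$, and split $W_k$ into two blocks $W_{k,1},W_{k,2}$. A linear upload would choose a random quadratic $f_k$ with $f_k(5)=W_{k,1}$ and $f_k(6)=W_{k,2}$, and send $f_k(n)$ to helper $n$. To contribute to the two blocks of the sum, helper $1$ multiplies $f_k(1)$ by a pair $(\lambda_1,\lambda_2)$ of Lagrange coefficients:
\[
\begin{array}{c|cccc}
\cN_k&\{1,2,3\}&\{1,2,4\}&\{1,3,4\}&\{1,2,3,4\}\\ \hline
(\lambda_1,\lambda_2)&(3,6)&(1,5)&(5,1)&(6,3)
\end{array}
\]
The pair identifies $\cN_k$, so helper $1$ must not see it.

Now let the user draw secret nonzero scalars $u_1,u_2$, encode $W_{k,1}/u_1$ and $W_{k,2}/u_2$ instead, and secret-share $(u_1,u_2)$ among the helpers. Helper $1$ now needs $(u_1\lambda_1,u_2\lambda_2)$, which is uniform on $(\F_7^*)^2$ for every pattern. The helpers obtain these pairs by a secure computation whose cost does not depend on $L$. Each helper then adds its weighted shares over all users and reshares the result. This gives $R_X\to\frac12$, $R_Y=\frac12$ and $R_H\to8$. By \eqref{lin}, every linear upload of rate $\frac12$ needs $R_H\ge\frac14\lfloor K/2\rfloor-2$.

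When $T>1$, colluding helpers can compare their coefficients. The general scheme rests on the following fact: the Lagrange coefficients come from one fixed Cauchy matrix, and the pattern only rescales its rows and columns. It therefore suffices to mask both scalings.

\subsection{General Proof of Theorem \ref{th1}: Achievability}\label{sec:secret}
Let $\F$ be an extension of $\F_q$ of degree $e$ that contains distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_\ell$. Take $L$ divisible by $e\ell$, and regard gradients as vectors over $\F$.

For $a\le\ell$ and a vector $w=(w_1,\dots,w_a)$ split into $a$ equal blocks, let $\Sh_a(w)$ be the uniform law on vector-valued polynomials $f$ with $\deg f<a+T$ and $f(\beta_j)=w_j$ for $j\in[a]$. By interpolation, any $a+T$ of the values $f(\alpha_n)$ determine $f$. Any $T$ of them are jointly uniform, whatever $w$ is.

We use two standard subroutines. Their proofs are deferred to Subsections \ref{sec:l1} and \ref{sec:l2}.

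\begin{lemma}[Table lookup, after \cite{IKMOP}]\label{l1}
Let helper $n$ hold an input $a_n$, and let $(b_1,\dots,b_N)$ be a randomized function of $(a_1,\dots,a_N)$. Assume that all values lie in finite $\F_q$-vector spaces. Using fresh dealer randomness, there is a two-round protocol with linear helpers that gives $b_n$ to helper $n$. In it, helper $n$ sends helper $i$ one message of the length of $a_n$ and one of the length of $b_i$. For $\cT\ne[N]$, the law of the randomness and messages seen by $\cT$, given all earlier variables and all outputs, depends only on $(a_\cT,b_\cT)$.
\end{lemma}

\begin{lemma}[Resharing]\label{l2}
Let helper $n$ hold $A_n$, where $\sum_nA_n=W$. Suppose that it draws $g_n\sim\Sh_\ell(A_n)$ with fresh coins and sends $g_n(\alpha_i)$ to helper $i$, who sets $Y_i=\sum_ng_n(\alpha_i)$. Then any $N_r$ responses determine $W$. For $|\cT|\le T$, given all earlier variables, the law of the coins and messages seen by $\cT$ in this step depends only on $A_\cT$. Their joint law with $Y_{[N]}$ depends only on $(A_\cT,W)$.
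\end{lemma}

\emph{Users Uploading Phase.}
User $k$ splits $W_k$ into $\ell$ blocks. It draws a uniform key and two polynomials,
\begin{gather*}
\kappa_k=(u_{k,1},\dots,u_{k,\ell},v_{k,1},\dots,v_{k,N})\in(\F^*)^{\ell+N},\\
f_k\sim\Sh_\ell(W_{k,1}/u_{k,1},\dots,W_{k,\ell}/u_{k,\ell}),\qquad p_k\sim\Sh_1(\kappa_k),
\end{gather*}
using independent coins. It uploads $X_{k,n}=(\bar X_{k,n},\,p_k(\alpha_n))$, where $\bar X_{k,n}=v_{k,n}f_k(\alpha_n)$.

\emph{Sharing and Computation Phase.}
The helpers run one lookup for each user, in parallel. In lookup $k$, the input of helper $n$ is $(1,p_k(\alpha_n))$ if $n\in\cN_k$, and $(0,0)$ otherwise. These inputs determine $\cN_k$. They also determine $\kappa_k$, since $|\cN_k|>T$.

Let $P_k(z)=\prod_{n\in\cN_k}(z-\alpha_n)$. The output of helper $n\in\cN_k$ is $d_{k,n}\in\F^\ell$, with entries
\begin{equation}\label{coef}
d_{k,n,j}=\frac{u_{k,j}P_k(\beta_j)}{v_{k,n}P_k'(\alpha_n)}\cdot\frac1{\beta_j-\alpha_n}.
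\end{equation}
The other helpers receive $0$. On inputs that cannot occur, all outputs are $0$. Helper $n$ then computes
\begin{equation}\label{An}
A_n=\Big(\sum_{k\in\cK_n}d_{k,n,j}\,\bar X_{k,n}\Big)_{j\in[\ell]},
\end{equation}
and the helpers apply Lemma \ref{l2}. There are three rounds, and the helpers are linear.

\subsubsection*{Proof of Correctness}
Since $\deg f_k<N_r\le|\cN_k|$, Lagrange interpolation on $\cN_k$ gives
\[
\sum_{n\in\cN_k}d_{k,n,j}\bar X_{k,n}
=u_{k,j}\sum_{n\in\cN_k}\frac{P_k(\beta_j)\,f_k(\alpha_n)}{P_k'(\alpha_n)(\beta_j-\alpha_n)}
=u_{k,j}f_k(\beta_j)=W_{k,j}.
\]
Hence $\sum_nA_n=W$, and Lemma \ref{l2} applies.

\subsubsection*{Security and Link Privacy}
Fix $\cU$, $\cT$ and $\bnu$, and condition on $(W_{[K]},F_\cU)$. Let $\Omega_k$ consist of $X_{k,\cT}$ and everything that $\cT$ sees in lookup $k$. The records $\Omega_1,\dots,\Omega_K$ are independent. For $k\in\cU$, the law of $\Omega_k$ is determined by $(\Xi_k,\cN_k)$.

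Let $k\notin\cU$. Given $(W_k,\kappa_k)$, the tuple $X_{k,\cT}$ is uniform, so it is independent of $\kappa_k$. The numbers $P_k(\beta_j)$ and $P_k'(\alpha_n)$, $n\in\cN_k$, are nonzero. Therefore the products $u_{k,j}P_k(\beta_j)$ and $v_{k,n}P_k'(\alpha_n)$ in \eqref{coef} are independent and uniform on $\F^*$, and they are independent of $X_{k,\cT}$. Thus the law of $(X_{k,\cT},d_{k,\cT})$ is determined by $\cN_k\cap\cT$ alone. By Lemma \ref{l1}, so is the law of $\Omega_k$.

The tuple $A_\cT$ is a function of $\Omega_{[K]}$ and $(\cK_n)_{n\in\cT}$. By Lemma \ref{l2}, the conditional law of $\Psi_\cT$ is therefore determined by
\[
\Xi_\cU,\qquad(\cN_k)_{k\in\cU},\qquad(\cK_n)_{n\in\cT}.
\]
The conditional law of $(\Psi_\cT,Y_{[N]})$ is determined by the same data and $W$. This proves \eqref{sec1}, \eqref{sec2} and link privacy.

\subsubsection*{Rate}
We have
\[
L_X=\frac L\ell+e(\ell+N),\qquad L_Y=\frac L\ell,\qquad
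L_M=N(N-1)\Big(\frac L\ell+Ke(2\ell+N+1)\Big).
\]
Letting $L\to\infty$ gives the triple of Theorem \ref{th1}.

\subsection{Linear Uploads at Rate $\frac1{N_r-2T}$}\label{sec:public}
Let $a=N_r-2T\ge1$, and take $L$ divisible by $ea\ell$. User $k$ splits $W_k$ into $a$ blocks, draws $f_k\sim\Sh_a(W_k)$, and uploads $X_{k,n}=f_k(\alpha_n)$. This upload is linear.

In lookup $k$, helper $n$ inputs only the bit indicating whether $n\in\cN_k$. Independently for each $j\in[a]$, the outputs $(d_{k,n,j})_{n\in\cN_k}$ are uniform among the solutions of
\[
\sum_{n\in\cN_k}d_{k,n,j}f(\alpha_n)=f(\beta_j)\quad\text{for all $f$ with }\deg f<N_r-T .
\]
The other helpers receive $0$. Helper $n$ computes $A_n$ as in \eqref{An}, with $X_{k,n}$ in place of $\bar X_{k,n}$ and $j\in[a]$. Then $\sum_nA_n=W$, and the helpers apply Lemma \ref{l2}.

The set $\cN_k\setminus\cT$ has at least $N_r-T$ elements, so the evaluations on it determine $f$. Hence every choice of coefficients on $\cN_k\cap\cT$ extends to a solution. The solutions form an affine space, so these coefficients are uniform, and they are independent of $\Xi_k$. Consequently, for \emph{every} user, the law of $\Omega_k$ given $\Xi_k$ is determined by $X_{k,\cT}$ and $\cN_k\cap\cT$. For $k\notin\cU$, the tuple $X_{k,\cT}$ is uniform given $W_k$. The argument of Subsection \ref{sec:secret} now gives \eqref{sec1}, \eqref{sec2} and strong link privacy.

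The rates tend to $(1/a,1/\ell,N^2/\ell)$. The scheme belongs to both classes of Theorem \ref{th2}.

\subsection{A Scheme with Traffic Linear in $K$}\label{sec:generic}
User $k$ uploads $X_{k,n}=f_k(\alpha_n)$ with $f_k\sim\Sh_\ell(W_k)$. The helpers run a single lookup. For each $k$, the input of helper $n$ contains $(1,X_{k,n})$ if $n\in\cN_k$, and $(0,0)$ otherwise. These inputs determine $W$, also in the dropout model. The outputs are $Y_n=g(\alpha_n)$ with $g\sim\Sh_\ell(W)$.

By Lemma \ref{l1}, the law of $(\Psi_\cT,Y_{[N]})$ given $\Xi_{[K]}$ is determined by $X_{[K],\cT}$, $(\cK_n)_{n\in\cT}$ and $W$. The law of $\Psi_\cT$ alone does not involve $W$, because $Y_\cT$ is uniform. Each $X_{k,\cT}$ is uniform given $W_k$. So the scheme is secure and strongly link-private.

It has linear uploads and linear helpers, with $R_X=R_Y=1/\ell$ and $R_H\to(N(N-1)K+N^2)/\ell$. This proves the upper bounds in \eqref{poly} and in Theorem \ref{th3}.

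\subsection{Proof of Lemma \ref{l1}}\label{sec:l1}
The dealer draws uniform masks $r=(r_1,\dots,r_N)$ and gives $r_n$ to helper $n$. For every possible vector $c$, it samples outputs $b(c)$ for the inputs $c-r$. It splits each $b_i(c)$ into $N$ uniform additive shares, one per helper. In round one, helper $n$ announces $c_n=a_n+r_n$. In round two, every helper sends its share of $b_i(c)$ to helper $i$.

Given the inputs and the outputs $b=b(c)$, the vector $c$ is uniform, and $r_\cT=c_\cT-a_\cT$. The table shares of $\cT$ are uniform and independent of these variables, because $\cT\ne[N]$. For $i\in\cT$, the remaining shares of $b_i(c)$ are uniform subject to all shares summing to $b_i$. This description uses only $(a_\cT,b_\cT)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{l2}}\label{sec:l2}
The polynomial $\sum_ng_n$ has degree below $N_r$, and its values at the $\beta_j$ are the blocks of $W$. This gives decodability.

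Let $E(w)$ be the polynomial of degree below $\ell+|\cT|$ that equals $w_j$ at $\beta_j$ and vanishes at $\alpha_i$ for $i\in\cT$. The map $E$ is linear. For $n\notin\cT$, write $g_n=E(A_n)+g_n^0$, where the $g_n^0\sim\Sh_\ell(0)$ are independent of each other and of all earlier variables. The values that $\cT$ receives from such a helper are values of $g_n^0$. Moreover,
\[
\sum_{n\notin\cT}g_n=E\Big(W-\sum_{n\in\cT}A_n\Big)+\sum_{n\notin\cT}g_n^0 .
\]
The polynomials $g_n$ with $n\in\cT$ are determined by $A_\cT$ and the coins of $\cT$. Both claims about the laws follow. \hfill$\blacksquare$

\section{Converse Proofs}\label{sec:conv}

\subsection{Proof of $R_X\ge1/\ell$ and $R_Y\ge1/\ell$}
The argument of \cite{Lu} is not affected by the extra rounds, and we recall it. By \eqref{sec1}, any $T$ uploads of user $k$ are independent of $W_k$. So for every $\cQ\subseteq[N]$,
\begin{equation}\label{resid}
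H(W_k\mid X_{k,\cQ})\ge L-(|\cQ|-T)^+L_X .
\end{equation}
If $\cN_k=[N_r]$, the responses are functions of $X_{k,[N_r]}$ and $(Z,\Xi_{-\{k\}})$, and the latter pair is independent of $\Xi_k$. Correctness then forces $H(W_k\mid X_{k,[N_r]})=0$, so $L\le\ell L_X$.

Similarly, $Y_{[T]}$ is a function of $\Psi_{[T]}$ and is therefore independent of $W$. Hence $L=I(W;Y_{[N_r]})\le\ell L_Y$. This completes the proof of Theorem \ref{th1}.

\subsection{Theorem \ref{th2}: Reduction to $t$ Groups of Helpers}\label{sec:red}
We first put the two classes in a common form.

\begin{lemma}\label{l3}
For a scheme in either class of Theorem \ref{th2}, there is a protocol with the same uploads and message lengths that has the following properties.
\begin{itemize}
\item[(P1)] $W$ is a function of $Z$ and $Y_{[N]}$.
\item[(P2)] For $|\cT|\le T$ and every possible value $\xi$ of $\Xi_{[K]}$, the law of $(Z_\cT,\cM_\cT)$ given $\Xi_{[K]}=\xi$ depends on $\bnu$ only through $(\cK_n)_{n\in\cT}$.
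\end{itemize}
If the scheme has linear helpers, so does the protocol.
\end{lemma}
\begin{IEEEproof}
In class (b), take the scheme itself and $\cU=[K]$.

In class (a), let the dealer also sample an independent copy $\tilde\Xi_{[K]}$ of $\Xi_{[K]}$. It gives helper $n$ the corresponding uploads $\tilde X_{[K],n}$. The helpers run the original scheme on $X_{k,n}+\tilde X_{k,n}$. By linearity, these are the uploads for $\Xi_{[K]}+\tilde\Xi_{[K]}$. The responses thus determine $W+\sum_k\tilde W_k$, which gives (P1).

Given $\Xi_{[K]}=\xi$, the shifted input $\xi+\tilde\Xi_{[K]}$ is uniform. So $(X_{[K],\cT}+\tilde X_{[K],\cT},Z_\cT,\cM_\cT)$, with the original $Z_\cT$, has the law of the original view $\Psi_\cT$. Since $X_{[K],\cT}$ is fixed by $\xi$, link privacy with $\cU=\emptyset$ gives (P2). Affine maps remain affine under the shift.
\end{IEEEproof}

\emph{The patterns.}
Fix integers $t\ge2$ and $g$ with
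\[
1\le g\le s,\qquad (t-1)g\le T .
\]
Partition the helpers into $t$ \emph{groups} $\cP_1,\dots,\cP_t$ of size $g$, a set $\cD$ of size $s-g$, and a set $\cQ$ of size $N_r-(t-1)g$. For disjoint sets of users $\cG_1,\dots,\cG_t$, consider the pattern in which
\begin{itemize}
\item the helpers in $\cD$ receive nothing,
\item the helpers in $\cQ$ receive everything,
\item the helpers in $\cP_c$ miss exactly the users in $\cG_c$.
\end{itemize}
Each user loses at most $s$ links, so this pattern is allowed.

\emph{The inputs.}
Condition on a value of $X_{[K],\cQ}$. The $\Xi_k$ remain independent of each other and of $Z$, and the helpers outside the groups now have constant inputs. In Subsections \ref{sec:red}--\ref{sec:linhelp}, entropies refer to this conditional law unless stated otherwise. Put $\bar H=\frac1K\sum_kH(W_k)$. By \eqref{resid}, if $R_X\le R$, the mean of $\bar H$ over the conditioning value is at least $\delta_{(t-1)g}L$. We fix a value for which
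\begin{equation}\label{Hbar}
\bar H\ge\delta_{(t-1)g}\,L .
\end{equation}

\emph{The views.}
For the analysis only, append three messages after the responses. For $c=1,2$, group $c$ sends the master $\Sigma_c=\sum_{k\notin\cG_c}W_k$. Then the master sends $W$ to group $1$. Put
\[
B=L_M+NL_Y+2L=(R_H+2)L .
\]
Let $\Pi$ consist of $Z$ and all messages, including the responses. For $A\subseteq[t]$, let $V_A$ consist of the dealer randomness of the groups in $A$, followed by all messages that they send or receive after the uploading phase, in time order. Write $V_c=V_{\{c\}}$. Let $V_A^{<M}$ be the part of $V_A$ that precedes a message $M$. Three facts hold.
\begin{itemize}
\item[(F1)] A message $M$ sent by group $c$ is a function of $V_c^{<M}$ and $\Xi_{-\cG_c}$.
\item[(F2)] Any other message is a function of the earlier part of $\Pi$. For the message $W$, this is (P1).
\item[(F3)] If $A\ne[t]$, the joint law of $(\Xi_{[K]},V_A)$ depends on the pattern only through $(\cG_c)_{c\in A}$.
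\end{itemize}
Fact (F3) follows from (P2), since the groups in $A$ contain at most $T$ helpers, and $V_A$ is a function of their randomness, their received messages, $\Xi_{[K]}$ and $(\cG_c)_{c\in A}$.

We will combine (F3) with the following averaging step.

\begin{lemma}\label{l4}
Let $\varphi$ be a nondecreasing set function on a finite set, with values in $[0,B]$. Let $\cA,\cA'$ be random disjoint subsets that are uniformly placed given their sizes. Suppose that $|\cA|$ is uniform on $\{0,z,\dots,(m-1)z\}$ and that $|\cA'|\le z$. Then
$\mathbb E[\varphi(\cA\cup\cA')-\varphi(\cA)]\le B/m$.
\end{lemma}
\begin{IEEEproof}
Let $\bar\varphi(i)$ be the mean of $\varphi$ over sets of size $i$, continued as a constant beyond the size of the ground set. It is nondecreasing. So the expectation is at most
$\frac1m\sum_{a=0}^{m-1}[\bar\varphi((a+1)z)-\bar\varphi(az)]\le B/m$.
\end{IEEEproof}

\subsection{Arbitrary Helpers: Proof of the Lower Bounds in \eqref{poly} and \eqref{lin}}\label{sec:gen}
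The proof has two steps. Two groups that do not know each other's missing users cannot find the sum cheaply unless information reaches them from outside. We then show that little information can reach them, by removing the other groups one at a time.

Think of a set $\cH\subseteq[K]$ as the users whose inputs are unknown. Define
\begin{align*}
\sI_A(\cH)&=I(\Xi_\cH;V_A\mid\Xi_{-\cH}),\\
\sO_A(\cH)&=\sum_{M\text{ sent by a group in }A}H(M\mid V_A^{<M},\Xi_{-\cH}),\\
\sJ_A(\cH)&=\sum_{M\text{ entering $A$ from outside}}I(\Xi_\cH;M\mid V_A^{<M},\Xi_{-\cH}).
\end{align*}
All three are nonnegative and nondecreasing in $\cH$. The chain rule, (F1) and the independence of $Z$ give
\begin{equation}\label{split}
\sI_A=\sO_A+\sJ_A .
\end{equation}
Conditioning reduces entropy, so for $c\notin A$,
\begin{equation}\label{subadd}
\sO_{A\cup\{c\}}\le\sO_A+\sO_c .
\end{equation}
By (F2), only messages sent by the groups contribute to the chain-rule expansion of $I(\Xi_\cH;\Pi\mid\Xi_{-\cH})$. Therefore
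\[
\sI_A(\cH)\le I(\Xi_\cH;\Pi\mid\Xi_{-\cH})\le\sO_{[t]}(\cH)\le B .
\]
So $\sI_A$ and $\sO_A$ take values in $[0,B]$. Taking $A=[t]$ and using \eqref{split}, we also obtain
\begin{equation}\label{top}
\sJ_{[t]}=0 .
\end{equation}
Finally, for every $\cE\subseteq[K]$,
\begin{equation}\label{own}
I(\Xi_{\cE\setminus\cG_c};V_c\mid\Xi_{-\cE})\ge\sO_c(\cE).
\end{equation}
To see this, expand the left side along $V_c$, drop the terms of incoming messages, and use (F1) for the rest.

\begin{lemma}[Two groups]\label{l5}
Let $k\notin\cG_1\cup\dots\cup\cG_t$, $\cE=\cG_1\cup\cG_2$ and $\cH=\cE\cup\{k\}$. Then
\[
H(W_k)\le[\sO_1(\cH)-\sO_1(\cE)]+[\sO_2(\cH)-\sO_2(\cE)]+\sJ_{[2]}(\cH).
\]
\end{lemma}
\begin{IEEEproof}
The view $V_{[2]}$ determines $\Sigma_1+\Sigma_2-W=\sum_{i\notin\cE}W_i$. Together with $\Xi_{-\cH}$, it therefore determines $W_k$. Hence
\[
H(W_k)\le I(\Xi_k;V_{[2]}\mid\Xi_{-\cH})=\sI_{[2]}(\cH)-\sI_{[2]}(\cE).
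\]
By \eqref{split} and \eqref{subadd}, $\sI_{[2]}(\cH)\le\sO_1(\cH)+\sO_2(\cH)+\sJ_{[2]}(\cH)$. By the independence of the users and by \eqref{own},
\[
\sI_{[2]}(\cE)\ge I(\Xi_{\cG_2};V_1\mid\Xi_{-\cE})+I(\Xi_{\cG_1};V_2\mid\Xi_{-\cE})\ge\sO_1(\cE)+\sO_2(\cE).
\]
Subtracting gives the claim.
\end{IEEEproof}

\begin{lemma}[Removing a group]\label{l6}
Let $c\in[3:t]$, let $\cS$ be disjoint from $\cG_c$, and let $\cH\supseteq\cE=\cS\cup\cG_c$. Then
\[
\sJ_{[c-1]}(\cH)\le\sJ_{[c]}(\cH)+[\sO_c(\cH)-\sO_c(\cE)]+[\sI_{[c-1]}(\cE)-\sI_{[c-1]}(\cG_c)].
\]
\end{lemma}
\begin{IEEEproof}
The difference $\sI_{[c]}(\cH)-\sI_{[c-1]}(\cH)$ equals $I(\Xi_\cH;V_c\mid V_{[c-1]},\Xi_{-\cH})$, which is nondecreasing in $\cH$. With \eqref{split} and \eqref{subadd}, this gives
\begin{align*}
\sJ_{[c-1]}(\cH)-\sJ_{[c]}(\cH)
&=[\sO_{[c]}(\cH)-\sO_{[c-1]}(\cH)]-[\sI_{[c]}(\cH)-\sI_{[c-1]}(\cH)]\\
&\le\sO_c(\cH)-\sI_{[c]}(\cE)+\sI_{[c-1]}(\cE).
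\end{align*}
By the chain rule and \eqref{own},
\[
\sI_{[c]}(\cE)=I(\Xi_\cS;V_{[c]}\mid\Xi_{-\cE})+\sI_{[c]}(\cG_c)\ge\sO_c(\cE)+\sI_{[c-1]}(\cG_c).
\]
Substituting gives the claim.
\end{IEEEproof}

Now take pairwise disjoint sets $\{k\},\cG_1,\dots,\cG_t,\cS_3,\dots,\cS_t$ of users, and put
\[
\cH_2=\cG_1\cup\cG_2\cup\{k\},\qquad \cH_c=\cH_{c-1}\cup\cS_c\cup\cG_c\quad(c\in[3:t]).
\]
Start from Lemma \ref{l5}. For $c=3,\dots,t$, use $\sJ_{[c-1]}(\cH_{c-1})\le\sJ_{[c-1]}(\cH_c)$ and then Lemma \ref{l6} with $\cS=\cS_c$ and $\cH=\cH_c$. Finish with \eqref{top}. The result is
\begin{subequations}\label{master}
\begin{align}
H(W_k)\le{}&\sum_{c=1}^2\big[\sO_c(\cG_1\cup\cG_2\cup\{k\})-\sO_c(\cG_1\cup\cG_2)\big]\label{ma}\\
&+\sum_{c=3}^t\big[\sO_c(\cG_c\cup\cS_c\cup\cH_{c-1})-\sO_c(\cG_c\cup\cS_c)\big]\label{mb}\\
&+\sum_{c=3}^t\big[\sI_{[c-1]}(\cG_c\cup\cS_c)-\sI_{[c-1]}(\cG_c)\big].\label{mc}
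\end{align}
\end{subequations}

We choose the sets at random, at increasing scales. Let $m=\lfloor(K/2)^{1/(2t-3)}\rfloor$. We may assume $m\ge1$. Put $h_c=2m^{2c-3}$. Let $a_1,\dots,a_t,b_3,\dots,b_t$ be independent and uniform on $[0:m-1]$, and set
\[
|\cG_1|=a_1,\quad|\cG_2|=a_2,\qquad
|\cS_c|=b_ch_{c-1},\quad|\cG_c|=a_c\,m\,h_{c-1}\quad(c\ge3).
\]
We have $|\cH_2|\le h_2$ and $1+(m-1)+(m-1)m=m^2$. By induction, $|\cH_c|\le h_c\le K$, so the sets fit in $[K]$. Given the sizes, place the sets and $k$ uniformly at random, subject to disjointness. If we condition on some of the sets, the other sizes keep their law, and the other sets are uniformly placed among the remaining users.

Each bracket in \eqref{master} now has the form of Lemma \ref{l4}.
\begin{itemize}
\item In \eqref{ma} with $c=1$, condition on $\cG_1$. By (F3), this fixes $\varphi(\cdot)=\sO_1(\cG_1\cup\cdot)$. Take $\cA=\cG_2$, $\cA'=\{k\}$ and $z=1$. The case $c=2$ is symmetric.
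\item In \eqref{mb}, condition on $\cG_c$. This fixes $\varphi(\cdot)=\sO_c(\cG_c\cup\cdot)$. Take $\cA=\cS_c$, $\cA'=\cH_{c-1}$ and $z=h_{c-1}$.
\item In \eqref{mc}, condition on $\cG_1,\dots,\cG_{c-1}$. This fixes $\varphi=\sI_{[c-1]}$. Take $\cA=\cG_c$, $\cA'=\cS_c$ and $z=mh_{c-1}$.
\end{itemize}
There are $2t-2$ brackets, and $k$ is uniform on $[K]$. Taking expectations gives $\bar H\le(2t-2)B/m$. With \eqref{Hbar},
\begin{equation}\label{general}
R_H+2\ \ge\ \frac{\delta_{(t-1)g}}{2t-2}\Big\lfloor(K/2)^{\frac1{2t-3}}\Big\rfloor .
\end{equation}
This bound is continuous in $R$, so it passes to limits of rate triples. The choice $(t,g)=(T+1,1)$ gives the lower bound in \eqref{poly}. The choice $(t,g)=(2,\min\{T,s\})$ gives \eqref{lin}.

Finally, $\delta_T\le0$ holds exactly when $N_r>2T$ and $R\ge\frac1{N_r-2T}$. Together with Subsection \ref{sec:public}, this proves the equivalence in Theorem \ref{th2}.

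\subsection{Linear Helpers: Proof of \eqref{linlin}}\label{sec:linhelp}
Take $(t,g)=(T+1,1)$ in Subsection \ref{sec:red}. Let $E_k$ be the kernel of the linear map $\Xi_k\mapsto X_{k,\cQ}$, and put $E=\bigoplus_kE_k$. Under our conditioning, $\Xi_k$ is uniform on a coset of $E_k$. So $H(W_k)$ is the dimension of the span of the coordinates of $W$, viewed as functionals on $E_k$.

In a given run, let $\Lambda_c$ be the span of the linear functionals on $E$ that the helpers of group $c$ apply to form their messages and responses. This space is determined by $V_c$ and $\cG_c$, and it vanishes on $E_i$ for $i\in\cG_c$.

Suppose that $d\in E$ is annihilated by every $\Lambda_c$. By induction over the messages, adding $d$ to $\Xi_{[K]}$ changes no message or response. By (P1), it does not change $W$. Hence every coordinate $\omega$ of $W$ can be written on $E$ as $\omega=\sum_c\lambda_c$ with $\lambda_c\in\Lambda_c$.

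Let $\Gamma_c$ be the span of the coordinates of $W$ and of all $\Lambda_{c'}$ with $c'\ne c$. Then $\lambda_c\in\Gamma_c$ and $\dim\Gamma_c\le B$. Let $\rho_c(\cA)$ be the dimension of the restriction of $\Gamma_c$ to $\bigoplus_{i\in\cA}E_i$. Take $k\notin\bigcup_c\cG_c$. The elements of $\Gamma_c$ that vanish on all $E_i$, $i\in\cG_c$, restrict on $E_k$ to a space of dimension $\rho_c(\cG_c\cup\{k\})-\rho_c(\cG_c)$. Each $\lambda_c$ is such an element, so
\[
H(W_k)\le\sum_{c=1}^t\big[\rho_c(\cG_c\cup\{k\})-\rho_c(\cG_c)\big].
\]

Average over the run. By (F3), the set function $\mathbb E\rho_c$ is determined by $(\cG_{c'})_{c'\ne c}$. Let $m=\lceil K/t\rceil$. Draw the sizes $|\cG_c|$ independently and uniformly from $[0:m-1]$, and place the sets and $k$ uniformly. This is possible because $t(m-1)<K$. Lemma \ref{l4} with $z=1$ gives $\bar H\le tB/m\le t^2B/K$. With \eqref{Hbar}, this is \eqref{linlin}. The proof of Theorem \ref{th2} is complete.

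\subsection{Dropouts: Proof of $R_H\ge K/N^2$}
We return to the original law of the inputs and to the original protocol, with no appended messages. Let $V_n$ consist of $Z_n$ and the messages that helper $n$ sends or receives after the uploading phase, including $Y_n$.

Let $m=\lceil K/N\rceil$. Choose a user $k$ and sets $\cG_1,\dots,\cG_N$ of $m-1$ users each, all disjoint. User $k$ reaches all helpers, the users in $\cG_n$ reach only helper $n$, and the other users reach nobody. Since $N_r\ge2$, we have $W=W_k$.

Below, $\sum_{M:n}$ runs over the messages sent by helper $n$. Expanding along $\Pi$ gives
\begin{equation}\label{d1}
I(\Xi_{[K]};\Pi)\le\sum_n\sum_{M:n}H(M\mid V_n^{<M})\le R_HL .
\end{equation}
On the other hand,
\begin{subequations}
\begin{align}
I(\Xi_{[K]};\Pi)&\ge I(\Xi_k;\Pi)+\sum_nI(X_{\cG_n,n};V_n\mid\Xi_k)\label{da}\\
&\ge L+\sum_nI(X_{\cG_n,n};V_n\mid X_{k,n})\label{db}\\
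&\ge L+\sum_n\sum_{M:n}H(M\mid V_n^{<M},X_{k,n}).\label{dc}
\end{align}
\end{subequations}
Here \eqref{da} uses the independence of the users. Step \eqref{db} uses correctness, together with the facts that $X_{\cG_n,n}$ is independent of $\Xi_k$ and that $X_{k,n}$ is a function of $\Xi_k$. Step \eqref{dc} holds because a message $M$ of helper $n$ is a function of $V_n^{<M}$, $X_{k,n}$ and $X_{\cG_n,n}$. Comparing \eqref{d1} and \eqref{dc},
\[
L\le\sum_n\sum_{M:n}I(X_{k,n};M\mid V_n^{<M})\le\sum_nI(X_{k,n};V_n).
\]

Now choose $k$ and the sets uniformly at random. Given $\cK_n=\cG_n\cup\{k\}$, the user $k$ is uniform in $\cK_n$. By the privacy hypothesis, the $m$ numbers $I(X_{i,n};V_n)$, $i\in\cK_n$, are determined by $\cK_n$. By independence and \eqref{d1}, their sum is at most $I(X_{\cK_n,n};V_n)\le R_HL$. Taking expectations gives $L\le NR_HL/m$. Hence $R_H\ge m/N\ge K/N^2$, which proves Theorem \ref{th3}.

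\section{Conclusions}\label{sec:concl}
We studied hierarchical secure gradient aggregation when the straggling pattern is private and all helper traffic is counted. With a dealer and long gradients, secret per-user codes hide the links of honest users at the optimal rates, and the traffic does not grow with the number of users. Linear upload codes achieve bounded traffic exactly when $N_r>2T$ and their rate is at least $\frac1{N_r-2T}$. The same threshold governs all codes under strong link privacy. Hiding dropouts always costs traffic linear in the number of users.

One question is left open by Remark \ref{rem:gap}. When $T>N-N_r$, we do not know whether nonlinear helpers need traffic linear in $K$ everywhere below the threshold.

\end{document}
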